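# Agnostic Log-Loss Learning of Observable Finite State Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms learn a probabilistic Finite-State Transducer (FST) when the data come from, or nearly from, such a machine. We remove this requirement for aligned sequence pairs under the logarithmic loss. Suppose an FST has $m$ states, $k$ input symbols, $l$ output symbols and a $\gamma$-observable emission matrix. We prove that some model with a window of $O(\gamma^{-2}\log(m/\epsilon))$ symbols loses at most $\epsilon$ per symbol against it on *every* sequence pair. As a result, a smoothed counting algorithm comes within $\epsilon$ per symbol of the best such FST on arbitrary data, after $(kl)^{O(\gamma^{-2}\log(m/\epsilon))}$ symbols. This is quasi-polynomial for constant $\gamma$. If sparse noisy parities are hard, efficient algorithms cannot avoid exponents of order $\gamma^{-2}\log(1/\epsilon)$ and $\log m$. We also show that, for any fixed FST, the worst-case price of a window of length $L$ is either exponentially small or of order $1/L$. Every finite Hidden Markov Model is of the first kind.

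## 1 Introduction

A probabilistic transducer explains an output sequence through hidden states that are driven by an input sequence. Building on the work of Hsu et al. [11] on Hidden Markov Models (HMMs), Balle, Quattoni and Carreras [4] gave a spectral algorithm with PAC-style guarantees for FSTs that satisfy certain rank conditions. They also remark that the target need only be close to such an FST. Real transduction data need not be close to any small machine, and spectral methods can fail badly under misspecification [13]. One would like to predict as well as the best FST, whatever produced the data.

Two general methods do this under the logarithmic loss, both at exponential cost. The first searches or averages over the parameters. It needs few samples, but time exponential in the number of parameters; related training problems are NP-hard [1]. The second replaces the state by the last $L$ symbols. A classical restart argument bounds the loss of this replacement by $O(\log m/L)$ per symbol (cf. [19,8]), which leads to a cost exponential in $1/\epsilon$. For general HMMs this dependence is unavoidable under average-case hardness assumptions, even on data generated by the model [16,10].

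When the emission matrix is $\gamma$-observable, Golowich et al. [9] show that windows of length $O(\gamma^{-4}\log(m/\epsilon))$ suffice. Their guarantee is an expectation over outputs drawn from the model. Forgetting along every sequence is known under positivity conditions on the transitions [14], but it is false under observability alone. For example, let a machine print its state with probability $\gamma$ and a blank otherwise. Along a run of blanks it can simulate any automaton for as long as it likes, and its predictions depend on the result.

We show that such memory is of almost no use in cumulative loss. In the example, the machine pays for each blank. A window model can raise its probability of a blank once the run is long, and what it saves covers its later mistake. Our main theorem says that a trade of this kind is always available: one short-window model nearly dominates the FST on all sequences at once. This gives agnostic and online learning with no conditions on the transitions, the initial distribution or the source of the data. For constant $\gamma$ the cost is quasi-polynomial, and we know of no earlier subexponential bound.

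Two further results delimit the theorem. The first is a dichotomy for all FSTs, which places every finite HMM on the favorable side. The second is a set of conditional lower bounds. They rule out polynomial agnostic learning even for three-state machines that meet all the assumptions of [4].

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 states the results and proves the upper bounds. The dichotomy is proved in Section 5 and the lower bounds in Section 6.

## 2 Probabilistic Finite State Transducers

Let $\mathcal X$ and $\mathcal Y$ be input and output alphabets of sizes $k\ge1$ and $l\ge2$. As in [4], paired sequences have equal length. We therefore view a pair as a word $w=(x_1,y_1)\cdots(x_t,y_t)$ over $\Sigma=\mathcal X\times\mathcal Y$.

A *transduction* $\mathbb Q$ gives a distribution $\mathbb Q(\cdot|w)$ on $\mathcal Y$ for each $w\in\Sigma^*$. The probability of the outputs of $w$ given its inputs is
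$$\mathbb Q(w)=\prod_{s=1}^t\mathbb Q(y_s|w_{1:s-1}).$$
We say that $\mathbb Q$ has *window* $L$ if $\mathbb Q(\cdot|w)$ depends only on the last $L$ letters of $w$ whenever $|w|\ge L$.

An FST with $m$ states has an initial distribution $\alpha$, column-stochastic transition matrices $T_a$ for $a\in\mathcal X$, and a column-stochastic emission matrix $O\in\mathbb R^{l\times m}$. Let $D_b$ be the diagonal matrix holding row $b$ of $O$. Put $A_a^b=T_aD_b$ and $A_w=A_{x_t}^{y_t}\cdots A_{x_1}^{y_1}$. The FST computes the transduction
$$\mathbb P(w)=1^\top A_w\alpha .$$
An HMM is an FST with $k=1$. The *rank* of a transduction is the dimension of the span of the functions $z\mapsto\mathbb P(wz)$. For an FST it is at most $m$.

The quantity we study is the worst-case price of a window:
$$\Delta_L(\mathbb P)=\inf\{\epsilon:\ \text{some }\mathbb Q\text{ with window }L\text{ has }\mathbb P(w)\le e^{\epsilon|w|}\mathbb Q(w)\text{ for all }w\}.$$
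It is nonnegative and nonincreasing in $L$.

**Assumption.** An FST is *$\gamma$-observable*, where $0<\gamma\le1$, if $\|Ov\|_1\ge\gamma\|v\|_1$ whenever $1^\top v=0$.

This is the condition used in [9]. It holds for some $\gamma$ exactly when $O$ has rank $m$. One can then take $\gamma=\sigma_O/\sqrt m$, where $\sigma_O$ is the $m$th singular value of $O$. The assumptions of [4] require three more things: $\alpha$ is positive, every $p_a=\Pr[X_1=a]$ is positive, and $\sum_ap_aT_a$ is invertible. Our upper bounds use none of these.

## 3 A Smoothed Counting Algorithm

The algorithm in Figure 1 is a classical mixture of smoothed Markov predictors (cf. [15,18]). Our contribution is its analysis. It does not need to know $m$ or $\gamma$. With contexts stored in a trie, it performs $O(l(L_0+1))$ arithmetic and dictionary operations per symbol.

> **Algorithm** `MixWindows`$(\mathcal X,\mathcal Y,L_0)$
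>
> Set all counts $n_L(c,b)$ to $0$, and set $\omega_L=1$ for $0\le L\le L_0$. At each position of each word:
>
> 1. Let $c_L$ be the last $L$ letters read in the current word, or all of them if there are fewer.
> 2. Let $q_L(b)=(n_L(c_L,b)+1)/(\sum_{b'}n_L(c_L,b')+l)$.
> 3. Predict the distribution $\sum_L\omega_Lq_L/\sum_L\omega_L$.
> 4. Read the letter $(a,b)$. For each $L$, multiply $\omega_L$ by $q_L(b)$ and increment $n_L(c_L,b)$.

**Fig. 1.** An online predictor for transductions.

The *loss* of a prediction is minus the natural logarithm of the probability it gave to the observed output.

**Lemma 1.** *Let $w^1,w^2,\dots$ be words of total length $N$, and let $\mathbb P$ be any transduction. For each $L\le L_0$, the total loss of `MixWindows` is at most*
$$-\sum_j\ln\mathbb P(w^j)+N\Delta_L(\mathbb P)+2l(kl)^L\ln(N+1)+\ln(L_0+1).\tag{1}$$

*Proof.* The probabilities predicted in step 3 multiply to the average of the final weights $\omega_L$. Hence the loss exceeds that of the predictor $q_L$ by at most $\ln(L_0+1)$.

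Suppose a context occurs $n$ times, with output counts $n_b$. Then $q_L$ gives those outputs probability $\binom{n+l-1}{l-1}^{-1}\prod_bn_b!/n!$. Any fixed distribution gives them at most $\prod_bn_b!/n!$, so the excess loss is at most $l\ln(N+1)$. There are at most $2(kl)^L$ contexts. This compares $q_L$ with every $\mathbb Q$ of window $L$, and the definition of $\Delta_L$ gives (1). □

## 4 Theoretical Analysis

### 4.1 Learning Model

The data are an arbitrary list of words of total length $N$. The learner predicts each output before reading its letter. Inputs may depend on earlier outputs, and the whole list may be chosen by an adversary. The *regret* against $\mathbb P$ is the total loss of the learner minus $-\sum_j\ln\mathbb P(w^j)$. The learner does not have to output an $m$-state machine.

We also consider the statistical model of [4], with an unrestricted target. Inputs are drawn i.i.d. from a distribution $\mathbb D$ with finite mean length $\lambda\ge1$. Outputs of the same length are drawn from any conditional distribution $\mathbb P^*$. We write $\mathrm{KL}_{\mathbb D}(\mathbb P^*\|\mathbb Q)$ and $d_{\mathbb D}(\mathbb P^*,\mathbb Q)$ for the relative entropy and the $L_1$ distance between $\mathbb D\otimes\mathbb P^*$ and $\mathbb D\otimes\mathbb Q$.

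### 4.2 Results

**Theorem 1.** *Every $\gamma$-observable FST $\mathbb P$ with $m$ states satisfies, for all $L\ge0$,*
$$\Delta_L(\mathbb P)\le3m^2e^{-\gamma^2L/8}.$$

Combining this with Lemma 1 gives the learning guarantees.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $\gamma$-observable FST $\mathbb P$ with $m$ states and every $0<\epsilon\le1/2$.*

*(a) On any data of total length $N$, `MixWindows` with $L_0=\lfloor\log_2N\rfloor$ has regret against $\mathbb P$ at most*
$$\big(4m^2+3l\ln(N+1)\big)N^{1-\delta},\qquad\delta=\frac{\gamma^2}{\gamma^2+8\ln(kl)}.$$
*The regret is also at most $\epsilon N$ whenever $N\ge(kl)^{C\gamma^{-2}\ln(m/\epsilon)}$.*

*(b) From $n\ge(kl)^{C\gamma^{-2}\ln(m\lambda/\epsilon)}$ examples drawn from any $\mathbb D\otimes\mathbb P^*$, the algorithm yields a transduction $\widehat{\mathbb P}$ with*
$$\mathrm E\,\mathrm{KL}_{\mathbb D}(\mathbb P^*\|\widehat{\mathbb P})\le\mathrm{KL}_{\mathbb D}(\mathbb P^*\|\mathbb P)+\epsilon .$$

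By Pinsker's inequality, (b) gives $\mathrm E\,d_{\mathbb D}(\mathbb P^*,\widehat{\mathbb P})\le\sqrt{2\,\mathrm{KL}_{\mathbb D}(\mathbb P^*\|\mathbb P)+2\epsilon}$. The misspecification is not multiplied by any length or condition number.

Without observability, only two behaviors are possible.

**Theorem 3.** *Let $\mathbb P$ be a transduction of finite rank, for instance any FST. Exactly one of the following holds for all $L\ge1$, with positive constants depending on $\mathbb P$:*

*(a) $\Delta_L(\mathbb P)\le Ce^{-cL}$;*

*(b) $c/L\le\Delta_L(\mathbb P)\le C/L$.*

*If $k=1$, then (a) holds.*

By Lemma 1, `MixWindows` therefore has regret $O(N^{1-\delta})$ on arbitrary data against each finite HMM, with constants and $\delta>0$ depending on the HMM. For a stationary HMM, taking expectations in the definition of $\Delta_L$ shows that $H(Y_{L+1}|Y_{1:L})$ exceeds the entropy rate by at most $\Delta_L$. These approximations thus always converge exponentially. This was proved under positivity in [6] and under path-mergeability in [17].

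The lower bounds use the usual hypothesis that sparse noisy parities are pseudorandom (cf. [2]).

**Hypothesis.** Fix $d\ge3$, and draw a uniform secret $s\in\mathbb F_2^v$. An example is a uniform tuple of $d$ distinct indices, together with the label $s_{i_1}+\dots+s_{i_d}$ flipped with probability $1/4$. Given $\lfloor v^{d/3}\rfloor$ independent examples, every polynomial-time algorithm has advantage $o(1)$, as $v\to\infty$, in telling them from examples with uniform labels.

Known polynomial-time methods need about $v^{d/2}$ examples [3], and sum-of-squares lower bounds support this threshold [12].

Say that a class of FSTs is *learnable with exponent $E$ at accuracy $\epsilon$* if some randomized predictor, running in time polynomial in $k$ and $N$, has the following property. For all large $k$ and all data of total length $N\ge k^E$, with probability at least $2/3$ its regret is at most $\epsilon N$ against every member of the class with $k$ input symbols. For fixed $m$ and $l$, Theorem 2 gives exponent $O(\gamma^{-2}\log(m/\epsilon))$.

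**Theorem 4.** *Assume the Hypothesis.*

*(a) Let $0<\gamma\le1/2$ be rational and let $\epsilon$ be small enough in terms of $\gamma$. The $\gamma$-observable FSTs with $m=l=3$ are not learnable with exponent $\gamma^{-2}\ln(1/\epsilon)/250$ at accuracy $\epsilon$.*

*(b) Let $m$ be a large enough power of two. The $\frac12$-observable FSTs with $m$ states and $l=m$ are not learnable with exponent $(\log_2m)/50$ at accuracy $1/4$.*

*(c) Let $O$ be a rational emission matrix with $1<\operatorname{rank}O<m$. There is $c>0$ such that, for small enough $\epsilon$, the FSTs with emission matrix $O$ are not learnable with exponent $c/\epsilon$ at accuracy $\epsilon$.*

So, under the Hypothesis, the rank condition on $O$ marks the boundary between exponents $O(\log(1/\epsilon))$ and $\Omega(1/\epsilon)$, apart from the trivial case of rank one. These obstacles are computational. For fixed $m$ and $l$, an inefficient mixture over a parameter grid has regret $O(k\log N)$.

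### 4.3 Proofs

The proof of Theorem 1 has two steps. We first show that if long operator products are nearly of rank one *on average*, then a window model dominates the machine *on every word*. We then derive the average statement from observability.

Section 5 needs the first step for operators with negative entries, so we state it in that generality. Given real $m\times m$ matrices $A_a^b$, write $\mathbb P_\xi(w)=1^\top A_w\xi$. Call $\xi\in\mathbb R^m$ *valid* if $\mathbb P_\xi$ is a transduction. Convex combinations of valid vectors are valid. So is $A_w\xi/\mathbb P_\xi(w)$, when $\xi$ is valid and $\mathbb P_\xi(w)>0$.

Let $e_1,\dots,e_m$ be the unit vectors and $u$ their average. A *$K$-bounded representation* of $\mathbb P$ consists of such matrices and a vector $\alpha$, with three properties:

- $\mathbb P=\mathbb P_\alpha$;
- every $e_i$ is valid;
- $\|A_w\xi\|_1\le K\,\mathbb P_\xi(w)$ for all $w$ and $\xi\in\{\alpha,u\}$.

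Every FST is a $1$-bounded representation.

An *input policy* chooses each $x_s$ as a function of $y_{1:s}$. For $f\ge0$ on $\Sigma^B$, let $\langle f\rangle_B$ be the largest sum of $f$ over the words consistent with one policy. Equivalently,
$$\langle f\rangle_B=\sum_{y_1}\max_{x_1}\cdots\sum_{y_B}\max_{x_B}f(w).$$
Put $\pi_w=A_wu/\mathbb P_u(w)$, or $\pi_w=u$ if the denominator vanishes. Finally define
$$E_w=A_w-\pi_w1^\top A_w,\qquad\tau(w)=\max_{i,j}|E_w(i,j)|,\qquad\eta_B=mK\langle\tau\rangle_B .$$

**Lemma 2 (Domination).** *If $\mathbb P$ has a $K$-bounded representation of dimension $m$, then for all $B\ge1$*
$$\Delta_{2B}(\mathbb P)\le\frac{2\sqrt{\eta_B}}{B},\qquad\Delta_{B-1}(\mathbb P)\le\frac{\ln(mK)}{B}.\tag{2}$$

*Proof.* Fix $\eta>\eta_B$. We first find a transduction $\mathbb S$ with
$$mK\tau(w)\le\eta\,\mathbb S(w)\quad\text{for all }w\in\Sigma^B.\tag{3}$$
Let $F=\tau$ on $\Sigma^B$, and let $F(w)=\sum_b\max_aF(w(a,b))$ on shorter words. Set $\mathbb S(b|w)=\max_aF(w(a,b))/F(w)$, choosing arbitrarily where this is undefined. The product telescopes to give $\langle\tau\rangle_B\,\mathbb S(w)\ge\tau(w)$, which implies (3).

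Write $\xi\preceq\xi'$ when $\mathbb P_\xi\le\mathbb P_{\xi'}$ on all words. Every $A_w$ preserves this order. Coordinatewise inequality implies it, because the $e_i$ are valid.

Put $\theta=\sqrt\eta/(1+\sqrt\eta)$ and $\xi_w=(1-\theta)\pi_w+\theta u$. This vector is valid and has $\ell_1$ norm at most $K$. Moreover $\pi_w\preceq\xi_w/(1-\theta)$ and $u\preceq\xi_w/\theta$.

Let $\xi$ be valid with $\|\xi\|_1\le K$, and let $w\in\Sigma^B$. Every coordinate of $E_w\xi$ is at most $K\tau(w)$, so $E_w\xi\preceq\eta\,\mathbb S(w)u$ by (3). Therefore
$$A_w\xi=\mathbb P_\xi(w)\pi_w+E_w\xi\preceq\Big(\frac{\mathbb P_\xi(w)}{1-\theta}+\frac{\eta\,\mathbb S(w)}{\theta}\Big)\xi_w=(1+\sqrt\eta)^2\,\mathbb M_\xi(w)\,\xi_w,\tag{4}$$
where $\mathbb M_\xi=(1-\theta)\mathbb P_\xi+\theta\,\mathbb S$ is a transduction. The point of (4) is that the vector $\xi_w$ on the right does not depend on $\xi$.

For each offset $j\in\{0,\dots,B-1\}$, cut a word as $w_0w_1w_2\cdots$. Here $w_0$ has length $j$ and the later blocks have length $B$, except that the final piece may be incomplete. Define a transduction $\mathbb Q_j$ as follows:

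- it predicts $w_0$ with $\mathbb P$;
- it predicts $w_1$ with $\mathbb M_\xi$, where $\xi=A_{w_0}\alpha/\mathbb P(w_0)$;
- for $i\ge2$, it predicts $w_i$ with $\mathbb M_\xi$, where $\xi=\xi_{w_{i-1}}$.

Undefined conditional distributions are taken to be uniform. Apply (4) to the complete blocks in turn. For an incomplete final block use $\mathbb P_\xi\le(1+\sqrt\eta)^2\mathbb M_\xi$. This gives
$$\mathbb P(w)\le(1+\sqrt\eta)^{2n_j}\,\mathbb Q_j(w),$$
where $n_j$ counts the nonempty blocks after $w_0$. Each position starts such a block for exactly one offset, so $\sum_jn_j=|w|$.

Now let $\mathbb Q(\cdot|w)=\frac1B\sum_j\mathbb Q_j(\cdot|w)$. When $|w|\ge2B$, each term depends only on the previous block and the part of the current block already read. As $j$ varies, the length of that part takes each value in $\{0,\dots,B-1\}$ once. Hence $\mathbb Q$ has window $2B$. By concavity of the logarithm, whenever $\mathbb P(w)>0$,
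$$\ln\mathbb Q(w)\ge\frac1B\sum_j\ln\mathbb Q_j(w)\ge\ln\mathbb P(w)-\frac{2\sqrt\eta}{B}|w| .$$
Letting $\eta$ decrease to $\eta_B$ proves the first bound.

The second bound is the classical restart argument. Every vector of $\ell_1$ norm at most $K$ is $\preceq mKu$. So predicting each block after $w_0$ with $\mathbb P_u$ costs a factor $mK$ per block. The same average over offsets now has window $B-1$. □

For the second step we use a potential. Let $p\ge0$, and let $d$ vanish wherever $p$ does. Define
$$\Phi(p,d)=\Big((1^\top p)\sum_{i:p_i>0}\frac{d_i^2}{p_i}-(1^\top d)^2\Big)^{1/2}.$$
For probability vectors this is $\sqrt{\chi^2(d\|p)}$. Square roots of divergences were used in [9] to obtain a contraction factor $1-\Omega(\gamma^4)$. Matching Theorem 4(a) requires the following sharper factor.

**Lemma 3.** *For a $\gamma$-observable FST,*
$$\sum_b\max_a\Phi(A_a^bp,A_a^bd)\le\sqrt{1-\gamma^2}\;\Phi(p,d).$$

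*Proof.* A stochastic matrix preserves $1^\top p$ and $1^\top d$. By Cauchy–Schwarz it does not increase $\sum_id_i^2/p_i$. So it suffices to bound $\sum_b\Phi(D_bp,D_bd)$.

The potential is unchanged when $p$ is rescaled or a multiple of $p$ is added to $d$, and it is homogeneous in $d$. If $\Phi(p,d)=0$, then $d$ is a multiple of $p$ and all terms vanish. Otherwise we may assume that $p$ is a probability vector and $d_i=p_if_i$, with $\sum_ip_if_i=0$ and $\sum_ip_if_i^2=1$. Then $\Phi(p,d)=1$.

Define a complex vector $\zeta$ by $\zeta_i=\frac12p_i(1+\sqrt{-1}\,f_i)^2$. The normalization gives $\sum_i\zeta_i=0$ and $\sum_i|\zeta_i|=1$. Put $z=O\zeta$ and $s_b=\sum_iO(b,i)|\zeta_i|$, so that $\sum_bs_b=1$. We have
$$s_b+\operatorname{Re}z_b=\sum_iO(b,i)p_i,\qquad s_b-\operatorname{Re}z_b=\sum_iO(b,i)p_if_i^2,\qquad\operatorname{Im}z_b=\sum_iO(b,i)p_if_i .$$
It follows that $\Phi(D_bp,D_bd)^2=s_b^2-|z_b|^2$.

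For each complex $\omega$ of modulus one, the real vector $\operatorname{Re}(\omega\zeta)$ sums to zero. Observability gives $\sum_b|\operatorname{Re}(\omega z_b)|\ge\gamma\sum_i|\operatorname{Re}(\omega\zeta_i)|$. Averaging over $\omega$ yields $Z:=\sum_b|z_b|\ge\gamma$. By Cauchy–Schwarz,
$$\sum_b\sqrt{(s_b-|z_b|)(s_b+|z_b|)}\le\sqrt{(1-Z)(1+Z)}\le\sqrt{1-\gamma^2}.\qquad\square$$

*Proof (of Theorem 1).* We have $0\le A_we_i\le mA_wu$, so $\Phi(A_wu,A_we_i)$ is defined. The vector $E_we_i$ sums to zero and differs from $A_we_i$ by a multiple of $A_wu$. By Cauchy–Schwarz, $\|E_we_i\|_1\le\Phi(A_wu,A_we_i)$.

Since $\Phi(u,e_i)\le\sqrt m$, applying Lemma 3 at each of the $B$ positions and summing over $i$ gives
$$\eta_B\le m^{5/2}(1-\gamma^2)^{B/2}\le m^{5/2}e^{-\gamma^2B/2}.$$
For $L\ge2$, use the first bound of (2) with $B=\lfloor L/2\rfloor$. It gives $\Delta_L\le2e^{1/8}m^{5/4}e^{-\gamma^2L/8}$. For $L\le1$, the second bound gives $\Delta_L\le\ln m$. Both are within the claimed bound. □

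*Proof (of Theorem 2).* For (a), take $L=\lfloor\ln N/(\ln(kl)+\gamma^2/8)\rfloor\le L_0$. Then $(kl)^L\le N^{1-\delta}$, and Theorem 1 gives $\Delta_L\le4m^2N^{-\delta}$. Substituting in (1) proves the first claim.

For the second claim take $L=\lceil8\gamma^{-2}\ln(6m^2/\epsilon)\rceil$, so that $\Delta_L\le\epsilon/2$. If $C$ is large enough, then $L\le L_0$ and the last two terms of (1) total at most $\epsilon N/2$.

For (b), set $L_0=\lfloor\log_2n\rfloor$ and draw $J$ uniformly from $\{0,\dots,n-1\}$. Let $\widehat{\mathbb P}$ be the transduction that the algorithm applies to a new word after reading $J$ examples. Its expected loss on a fresh example is $1/n$ times the expected total loss on $n$ examples. By (1) and Jensen's inequality, this exceeds the expected loss of $\mathbb P$ by at most
$$\lambda\Delta_L+\frac{2l(kl)^L\ln(n\lambda+1)+\ln(L_0+1)}{n}.$$
With $L=\lceil8\gamma^{-2}\ln(6m^2\lambda/\epsilon)\rceil$, this is at most $\epsilon$. Subtracting the conditional entropy of $\mathbb P^*$, which is at most $\lambda\ln l$, turns both losses into relative entropies. □

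## 5 Transducers of Finite Rank

We now prove Theorem 3. Let $\mathbb P$ have rank $m$. In this section $C$ and $c$ denote positive constants that depend only on $\mathbb P$.

**A representation.** Let $V$ be the span of the *residuals* $z\mapsto\mathbb P(wz)/\mathbb P(w)$, over all $w$ with $\mathbb P(w)>0$. Since $\dim V=m$, there is a finite set $\mathcal Z$ of test words whose values determine an element of $V$. Residuals take values in $[0,1]$, so they form a bounded subset of $V$.

Choose $m$ residuals, given by words $v_1,\dots,v_m$, whose absolute determinant is at least half the supremum. Use them as a basis. By Cramer's rule, every residual has coordinates in $[-2,2]$.

Let $A_a^b$ be the matrix of the shift $f\mapsto f((a,b)\,\cdot)$, and let $\alpha$ be the coordinates of $\mathbb P$. Evaluation at the empty word is $1^\top$. Residuals of $\mathbb P_u$ are convex combinations of residuals of $\mathbb P$. We thus have a $2m$-bounded representation, and Lemma 2 gives $\Delta_L\le C/L$. Write $\mathbb P_i=\mathbb P_{e_i}$. Since $\mathbb P_i\le m\mathbb P_u$, both $\|A_w\|$ and $\tau(w)$ are at most $C\,\mathbb P_u(w)$.

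The next lemma uses the submultiplicativity of exterior squares. We borrow this device from the study of quantum trajectories [5].

**Lemma 4.** *Either $\eta_B\le Ce^{-cB}$ for all $B\ge1$, or $\eta_B\ge c$ for all $B\ge1$.*

*Proof.* If $m=1$ then $E_w=0$. Otherwise let $g(w)=\|\wedge^2A_w\|^{1/2}$, the geometric mean of the two largest singular values of $A_w$. We claim that
$$c\,\tau(w)\le g(w)\le C\sqrt{\mathbb P_u(w)\tau(w)}.\tag{5}$$
The matrix $A_w-E_w$ has rank at most one, so the second singular value of $A_w$ is at most $m\tau(w)$. This gives the upper bound.

For the lower bound put $d=E_we_i$. Then
$$A_w(e_iu^\top-ue_i^\top)A_w^\top=\mathbb P_u(w)\,(d\pi_w^\top-\pi_wd^\top).$$
The left side has norm at most $Cg(w)^2$. Applied to the all-ones vector, the right side gives $\mathbb P_u(w)d$. Hence $\tau(w)^2\le C\,\mathbb P_u(w)\tau(w)\le Cg(w)^2$, which proves (5).

Under any policy the values $\mathbb P_u(w)$ sum to one. So (5) and Cauchy–Schwarz give $c\,\eta_B\le\langle g\rangle_B\le C\sqrt{\eta_B}$. Also $g(ww')\le g(w)g(w')$, and therefore $\langle g\rangle_{B+B'}\le\langle g\rangle_B\langle g\rangle_{B'}$. If some $\langle g\rangle_B$ is below one, the sequence decays exponentially, and so does $\eta_B$. Otherwise $\eta_B\ge c$ for all $B$. □

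Lemma 2 has the following converse.

**Lemma 5.** *For all $L\ge1$, $\eta_L\le CL\,\Delta_L(\mathbb P)$.*

*Proof.* Let $\mathbb Q$ have window $L$ and satisfy $\mathbb P(w)\le e^{\epsilon|w|}\mathbb Q(w)$ for all $w$. Under any policy, the laws of the first $t$ outputs of $\mathbb P$ and $\mathbb Q$ are within $2(1-e^{-\epsilon t})\le2\epsilon t$ in $L_1$.

Fix $i$, a test word $z\in\mathcal Z$, and a policy of length $L$. The sums below range over the words $w\in\Sigma^L$ consistent with this policy. Consider the longer policy that plays the inputs of $v_i$, then the fixed policy, then the inputs of $z$.

Since $\mathbb Q$ has window $L$, we can write $\mathbb Q(v_iwz)=\mathbb Q(v_iw)\,q(w,z)$, where $q(w,z)\in[0,1]$ does not depend on $i$. Use the $L_1$ bound at the lengths $|v_iw|$ and $|v_iwz|$, and divide by $\mathbb P(v_i)$. This gives
$$\sum_w|\mathbb P_i(wz)-\mathbb P_i(w)q(w,z)|\le C\epsilon L .$$
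Averaging over $i$ gives the same bound for $\mathbb P_u$. Since $\mathbb P_i\le m\mathbb P_u$, the triangle inequality yields
$$\sum_w|\mathbb P_i(wz)-\mathbb P_i(w)\mathbb P_{\pi_w}(z)|\le C\epsilon L .\tag{6}$$
The expression inside the absolute value is the value at $z$ of the element of $V$ with coordinates $E_we_i$. Values on $\mathcal Z$ control coordinates up to a constant. Summing over $i$ and $z$ gives $\langle\tau\rangle_L\le C\epsilon L$. □

*Proof (of Theorem 3).* In the first case of Lemma 4, Lemma 2 gives (a). In the second case, Lemma 5 and the bound $\Delta_L\le C/L$ give (b). The two conclusions are incompatible.

For $k=1$ we use a merging-of-opinions argument (cf. [7]). Let $h\ge1$ bound the lengths of the test words. Since $\mathbb P_i\le m\mathbb P_u$, the relative entropy of $\mathbb P_i$ from $\mathbb P_u$ is at most $\ln m$ over every horizon. By the chain rule, the expected conditional relative entropy of symbols $jh+1,\dots,(j+1)h$ tends to zero as $j\to\infty$.

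By Pinsker's inequality, the left side of (6), summed over $\Sigma^{jh}$, tends to zero as well. There is only one policy, so $\eta_{jh}\to0$. This excludes the second case of Lemma 4. □

Case (b) does occur. An example is an FST that stores an input bit silently and prints it on request. Under the policy that never makes the request, the two residuals remain a fixed distance apart.

## 6 Computational Lower Bounds

The three parts of Theorem 4 share one reduction. The input alphabet is $\{1,\dots,v,\#\}$, so $k=v+1$. All other parameters are constants. Without using the secret, we turn each parity example independently into a word of a fixed length $t$, so that two conditions hold.

1. With uniform labels, the outputs given the inputs follow a known transduction $\mathbb P_0$.
2. With noisy parity labels, each secret has an FST $\mathbb P$ in the class for which $\ln(\mathbb P(w)/\mathbb P_0(w))$ has mean at least $2\epsilon t$. This quantity is bounded independently of $v$.

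Suppose the class is learnable with an exponent at most $d/4$. For large $v$ the words have total length $N\ge k^{d/4}$. Run the predictor on them, and accept if it gives the outputs at least ten times the probability that $\mathbb P_0$ does.

With uniform labels this ratio has mean at most one, so we accept with probability at most $1/10$. With parity labels, Hoeffding's inequality shows that $\mathbb P$ gains at least $3\epsilon N/2$ over $\mathbb P_0$ with probability $1-o(1)$. The predictor then gains at least $\epsilon N/2$ with probability $2/3-o(1)$, and we accept. This contradicts the Hypothesis. It remains to give the constructions.

**Part (a).** The outputs will reveal nothing about the parity until the last step. The machine puts only a small weight on computing the parity. Its cost is then of second order in that weight, while its gain is of first order.

States and outputs are both $\{0,+,-\}$, and $O=\gamma I+\frac{1-\gamma}{3}11^\top$. This matrix is $\gamma$-observable. Let $\mathbb P_0$ emit independent symbols from column $0$ of $O$. Take $d=\lfloor\ln(1/\epsilon)/(54\gamma^2)\rfloor$ and $t=3d+1$.

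Place the $d$ indices of an example at random positions among the first $3d$ inputs, and fill all other inputs with $\#$. Draw all outputs from $\mathbb P_0$. If the last output is nonzero, replace it by $+$ when the label is $0$ and by $-$ when it is $1$. The two signs are equally likely under $\mathbb P_0$, so condition 1 holds.

In the machine $\mathbb P$, input $i$ swaps the states $+$ and $-$ if $s_i=1$. All other transitions leave the state unchanged. The initial distribution is $(1-\beta,\frac34\beta,\frac14\beta)$. Then
$$\mathbb P(w)/\mathbb P_0(w)=1+\beta(R-1),\qquad R=\tfrac34R_++\tfrac14R_- ,$$
where $R_\pm$ is the likelihood ratio against $\mathbb P_0$ along the state path that starts at $\pm$.

Given the inputs, $R_\pm$ is a product of independent factors. Each of the first $3d$ factors has mean $1$ and second moment
$$1+\frac{3\gamma^2}{1-\gamma}+\frac{3\gamma^2}{1+2\gamma}\le1+9\gamma^2 .$$
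At the last position, relative to $\mathbb P_0$, the data move probability $(1-\gamma)/6$ from the wrong sign to the sign of the parity. The last factor therefore has mean $1\pm\gamma/2$, and it is at most $4$. Hence
$$\mathrm ER=1+\gamma/4,\qquad\mathrm E(R-1)^2\le\mathrm ER^2\le16e^{27\gamma^2d}\le16/\sqrt\epsilon .$$
Choose $\beta=\gamma\sqrt\epsilon/128$, and use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. The mean gain is at least
$$\frac{\beta\gamma}{4}-\frac{16\beta^2}{\sqrt\epsilon}=\frac{\gamma^2\sqrt\epsilon}{1024}.$$
For small $\epsilon$ this exceeds $2\epsilon t$, and $d/4\ge\gamma^{-2}\ln(1/\epsilon)/250$. The ratio $\mathbb P/\mathbb P_0$ lies in $[1/2,4^t]$, so condition 2 holds.

This machine and this input distribution satisfy all four assumptions of [4]. We have $l=m$ and $\sigma_O=\gamma$, the vector $\alpha$ is positive, and $\min_ap_a=1/(3v)$. Since $p_\#=2/3$, all singular values of $\sum_ap_aT_a$ are at least $1/3$.

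**Part (b).** Let $m=2^h$, $t=\lfloor h/10\rfloor$ and $d=t-2$. We use $h$ independent secrets on the same index tuples, with independent noise, so labels lie in $\mathbb F_2^h$. A hybrid argument over the secrets loses only the constant factor $h$ in advantage.

States and outputs are $\mathbb F_2^h$, and $O=\frac12I+\frac1{2m}11^\top$. The input is $i_1\cdots i_d\#\#$. The first $d+1$ outputs are uniform, and the last is the label. Thus $\mathbb P_0$ is uniform.

The machine starts at $0$. On input $i$ it adds the vector of the $i$th bits of the secrets. On $\#$ it flips each bit of its state independently with probability $1/4$.

Each of the first $d+1$ likelihood ratios is at least $1/2$. The last is at least $m/2$ times the probability of the realized noise vector. Writing $H$ for the binary entropy in nats, the mean gain is at least
$$h(\ln2-H(1/4))-t\ln2\ge0.13h-t\ln2\ge t/2 .$$
This is $2\epsilon t$ for $\epsilon=1/4$. The ratio $\mathbb P/\mathbb P_0$ lies in $[2^{-t},m^t]$, and $d/4\ge h/50$ for large $h$.

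**Part (c).** This part follows the usual way of hiding a parity in an HMM (cf. [16,10]). A nonzero rational vector in the kernel of $O$ sums to zero. Its positive and negative parts give distributions $\nu_0,\nu_1$ with disjoint supports and $O\nu_0=O\nu_1$. Since $\operatorname{rank}O>1$, two states $c_0,c_1$ have different emission distributions $o_0,o_1$.

The input is $i_1\cdots i_d\#\#$. The first $d+1$ outputs are drawn independently from $O\nu_0$. The last is drawn from $o_j$, where $j$ is the label. Under $\mathbb P_0$ it is drawn from $\bar o=(o_0+o_1)/2$.

The machine starts from $\nu_0$. From the support of $\nu_j$, input $i$ draws the next state from $\nu_{j\oplus s_i}$. Input $\#$ instead leads to $c_j$ with probability $3/4$ and to $c_{1-j}$ otherwise. Transitions from other states are arbitrary.

This machine generates the outputs exactly, and $\mathbb P/\mathbb P_0\in[1/2,3/2]$. Its mean gain is at least
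$$\kappa=\min_j\mathrm{KL}\big(\tfrac34o_j+\tfrac14o_{1-j}\,\big\|\,\bar o\big)>0 .$$
Taking $t=d+2=\lfloor\kappa/(2\epsilon)\rfloor$ proves the claim with $c=\kappa/10$. □

## 7 Conclusions

We have shown that a short-window model nearly dominates any observable FST on every aligned pair. Under the logarithmic loss, smoothed counting therefore competes with the best observable FST on arbitrary data, at quasi-polynomial cost for constant $\gamma$. If sparse noisy parities are hard, the cost cannot be made polynomial, even under the assumptions used for spectral learning. For any fixed FST, the price of a window decays either exponentially or like $1/L$, and for HMMs it always decays exponentially.

Our lower bounds treat $\gamma^{-2}\log(1/\epsilon)$ and $\log m$ separately. We do not know whether the product $\gamma^{-2}\log m$ is needed. Unaligned data pose another open question. Pointwise domination survives summation over alignments, but fitting the window model then requires more than counting.

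## References

1. Abe, N., Warmuth, M.K.: On the computational complexity of approximating distributions by probabilistic automata. Machine Learning 9 (1992)
2. Alekhnovich, M.: More on average case vs approximation complexity. In: Proc. of FOCS (2003)
3. Allen, S.R., O'Donnell, R., Witmer, D.: How to refute a random CSP. In: Proc. of FOCS (2015)
4. Balle, B., Quattoni, A., Carreras, X.: A spectral learning algorithm for finite state transducers. In: Proc. of ECML PKDD (2011)
5. Benoist, T., Fraas, M., Pautrat, Y., Pellegrini, C.: Invariant measure for quantum trajectories. Probability Theory and Related Fields 174 (2019)
6. Birch, J.J.: Approximations for the entropy for functions of Markov chains. Annals of Mathematical Statistics 33 (1962)
7. Blackwell, D., Dubins, L.: Merging of opinions with increasing information. Annals of Mathematical Statistics 33 (1962)
8. Feder, M., Merhav, N., Gutman, M.: Universal prediction of individual sequences. IEEE Transactions on Information Theory 38 (1992)
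9. Golowich, N., Moitra, A., Rohatgi, D.: Planning and learning in partially observable systems via filter stability. In: Proc. of STOC (2023)
10. Han, Y., Jiang, T., Wu, Y.: Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454 (2024)
11. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. In: Proc. of COLT (2009)
12. Kothari, P.K., Mori, R., O'Donnell, R., Witmer, D.: Sum of squares lower bounds for refuting any CSP. In: Proc. of STOC (2017)
13. Kulesza, A., Rao, N.R., Singh, S.: Low-rank spectral learning. In: Proc. of AISTATS (2014)
14. Le Gland, F., Mevel, L.: Exponential forgetting and geometric ergodicity in hidden Markov models. Mathematics of Control, Signals and Systems 13 (2000)
15. Ryabko, B.: Twice-universal coding. Problems of Information Transmission 20 (1984)
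16. Sharan, V., Kakade, S., Liang, P., Valiant, G.: Prediction with a short memory. In: Proc. of STOC (2018)
17. Travers, N.F.: Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. Stochastic Processes and their Applications 124 (2014)
18. Willems, F.M.J., Shtarkov, Y.M., Tjalkens, T.J.: The context-tree weighting method: basic properties. IEEE Transactions on Information Theory 41 (1995)
19. Ziv, J., Lempel, A.: Compression of individual sequences via variable-rate coding. IEEE Transactions on Information Theory 24 (1978)
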